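# Mind the Sink: Additional Outliers and Rank Collapse in Deep Key-Query Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention matrix at initialisation has one outlying eigenvalue. Nait Saada, Naderi and Tanner linked this spectral gap to rank collapse in width, and studied deep networks through a model in which attention is independent of the signal. We ask what the gap of one layer does to the attention matrices of *later* layers, when these are computed from queries and keys. We prove that it creates *attention sinks*, without any mask or training.

With unit-variance value matrices and context length $T\to\infty$, two layers attend diffusely, the third sends every query to one token, and all later layers are almost exactly uniform. The rate of rank collapse is then random. At every depth $\ell\ge3$, the stable rank exceeds one by $\exp(-3^{\ell}c\,\mathcal E\sqrt{T/\log T})$, where $c$ is explicit and $\mathcal E$ is asymptotically exponential. Sinks appear at a sharp value variance of order $(\log T/T)^{1/6}$, and for polynomially smaller variances we find the exact collapse exponents.

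With skip connections and standard scaling, sinks first form at depth about $\log_2(T\log T)$. They bring additional outlier eigenvalues, whose joint limit law we identify. Removing the first outlier prevents the others for polynomially many layers.

## 1 Introduction

The trainability of a deep transformer [VSP+17] depends on how signals cross its attention layers at initialisation. Nait Saada, Naderi and Tanner [NNT24] approached this through the spectrum of the attention matrix. One eigenvalue equals $1$, while the others shrink as the context grows. Each layer therefore favours the mean token over the differences between tokens, and the stable rank of the representation tends to one.

To treat many layers, they replaced attention by independent random Markov matrices. Their experiments with actual key-query attention show two effects that this model cannot produce: further outliers appear in deeper layers, and attention eventually becomes uniform. We study the feedback that the model leaves out.

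> *The gap amplifies the mean token. What does the amplified mean do to the next attention matrix?*

Here is the mechanism, informally. Write the tokens as $x_i=\mu+\xi_i$, where $\mu$ is their mean. Softmax ignores terms that are constant along a row, so a logit $x_i^\top Mx_j$ can be replaced by
$$\mu^\top M\xi_j+\xi_i^\top M\xi_j .$$
The first term does not depend on the query. It is a *popularity* attached to key $j$, and it grows with $|\mu|$. Once its standard deviation exceeds $\sqrt{2\log T}$, a few keys take most of the attention from every query. These keys are sinks. The way they attend to one another produces the additional outliers, and the lead of the most popular key sets the rate of collapse.

### 1.1 Related work

The spectrum of a single layer is now well understood. For orthonormal inputs, Hayase, Collins and Karakida [HCK25] found the bulk singular value law, which differs from that of the i.i.d. Markov matrices of [BCC12]. Hayase and Karakida [HK26] extended it to several heads, and Jerschow [Jer26] excluded further singular value outliers in the first layer. Li and Yao [LY26] treat isotropic scores. These works do not follow the spectrum through a stack of layers. Our treatment of diffuse layers uses the normaliser replacement and the conditional covariance computation of [HCK25, HK26], extended to tokens with a common component.

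Dong, Cordonnier and Loukas [DCL21] proved a cubic upper bound for collapse in depth, and the corresponding local expansion appears in [Kon26]. The base $3$ in our rates is thus known. What we add is the dependence on $T$, with matching lower bounds and a limit law. Yu and Zhang [YZ23] traced the geometric growth of token similarity in residual networks to the spectral gap.

Giorlandino and Goldt [GG25] related attention to the random energy model [Der81], whose frozen weights are Poisson–Dirichlet [Rue87]. Extreme-value limits of attention are also studied in [BCL+26]. In those works the logit scale is made to grow with $T$. Here the query and key weights have a fixed variance, the network generates the large scale itself, and all rows freeze on the same keys. The term "attention sink" comes from trained causal models [XTC+24], about which we make no claim.

### 1.2 Organisation of the paper

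Section 2 introduces the model and finds the threshold for sinks. Section 3 determines the rate of rank collapse jointly in width and depth. Section 4 describes the additional outliers, with and without skip connections. All proofs are in the Appendix.

## 2 From the spectral gap to a sink

### 2.1 Attention at initialisation

The input $X_0\in\mathbb R^{T\times d}$ satisfies $X_0X_0^\top=I$. For $\ell\ge1$,
$$A_\ell=\operatorname{softmax}\!\Big(\frac{X_{\ell-1}W^Q_\ell (W^K_\ell)^\top X_{\ell-1}^\top}{\sqrt{d_{qk}}}\Big),\qquad X_\ell=A_\ell X_{\ell-1}W^V_\ell. \tag{1}$$
All weights are independent. The matrices $W^Q_\ell,W^K_\ell\in\mathbb R^{d\times d_{qk}}$ have $\mathcal N(0,\beta)$ entries, and $W^V_\ell\in\mathbb R^{d\times d}$ has $\mathcal N(0,\nu)$ entries.

We let $T\to\infty$ with $\beta>0$, $\gamma=T/d\le1$ and $\psi=T/d_{qk}$ fixed. The value variance $\nu\in[1/d,1]$ may depend on $T$. The choice of [NNT24] is $\nu=1$, and the customary one is $\nu=1/d$.

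Eigenvalues $\lambda_i$ are ordered by decreasing modulus, and $s_i$ denotes singular values. For $\Sigma_\ell=X_\ell X_\ell^\top$, the stable rank is
$$\operatorname{sr}(\Sigma_\ell)=\sum_i s_i^4(X_\ell)\big/s_1^4(X_\ell).$$
We set $\Lambda=\sqrt{2\log T}$, and write $\tau_1<\tau_2<\dots$ for a unit-rate Poisson process on $(0,\infty)$.

### 2.2 Two diffuse layers

Let $P=I-\frac1T\mathbf 1\mathbf 1^\top$. We split any representation as $X=\mathbf 1\mu^\top+R$, where $R=PX$ has rows $\xi_i$, and put
$$m=|\mu|^2,\qquad r=\tfrac1T\|R\|_F^2,\qquad u=\beta\sqrt{mr},\qquad v=\beta r .$$
In the next layer, $u$ is the scale of the popularities and $v$ is the scale of the query-dependent logits. Define
$$\chi=\nu/\gamma,\qquad \sigma^2=e^{\beta^2}-1,\qquad \omega_*=1+\gamma+\psi\beta^4/\sigma^4,$$
$$\kappa=\sigma^2\Big[e^{\beta^2\chi^2\sigma^2}\big(e^{\beta^2\chi^2\sigma^4}-1\big)+\beta^2\chi^2\sigma^4\omega_*\Big].$$

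**Proposition 1 (The first two layers).** *With overwhelming probability, for $\ell=1,2$,*
$$\max_{i,j}(A_\ell)_{ij}\le T^{-1+o(1)},\qquad |\lambda_2(A_\ell)|\le T^{-1/2+o(1)}.$$
*Up to relative errors $T^{-1/2+o(1)}$, the pair $(m,r)$ equals $(\chi,\chi\sigma^2)$ for $X_1$ and $(\chi^2T,\chi^2\kappa)$ for $X_2$.*

The scales in the third layer are therefore
$$u_*=\beta\chi^2\sqrt{\kappa T}\asymp\nu^3\sqrt T,\qquad v_*=\beta\chi^2\kappa\asymp\nu^4 .$$

### 2.3 A sink in the third layer

Equating $u_*$ with $\Lambda$ for small $\nu$ gives the critical variance
$$\nu_c=\gamma\Big(\frac{2\log T}{\beta^4\sigma^6(1+\omega_*)\,T}\Big)^{1/6}.$$

**Theorem 2 (Threshold for sinks).** *Suppose that $(\nu/\nu_c)^3\to\theta\in[0,\infty]$.*

1. *If $\theta\le1$, then $\max_{i,j}(A_3)_{ij}\to0$ in probability.*
2. *If $1<\theta<\infty$, there is a random probability vector $\pi$ with $\max_{i,j}|(A_3)_{ij}/\pi_j-1|\to0$ in probability. Its decreasing rearrangement converges in law, in $\ell^1$, to $\big(\tau_j^{-\theta}/\sum_k\tau_k^{-\theta}\big)_{j\ge1}$.*
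3. *If $\theta=\infty$, as for $\nu=1$, then $\max_j\min_i(A_3)_{ij}\to1$ in probability.*

In the last case every query attends to the same key, although no input token is distinguished.

## 3 Rank collapse in width and depth

Let $\Delta$ be the difference between the two largest column means of the third layer's logit matrix. Thus $\Delta$ is the lead of the most popular key.

**Theorem 3 (Rate of rank collapse).** *Let $\nu=d^{-a}$ with $a\in[0,1]$ fixed, and put*
$$\alpha_\ell=2\ell-1+a\,(3^\ell-2\ell-1).$$
*For $\ell=1,2$, we have $\operatorname{sr}(\Sigma_\ell)-1=T^{-\alpha_\ell+o(1)}$ with overwhelming probability. In deeper layers there are two phases.*

1. *Let $a<1/6$. Then $\Lambda\Delta/u_*$ converges in law to a standard exponential variable. With probability tending to one, simultaneously for all $\ell\ge3$,*
$$\log\big(\operatorname{sr}(\Sigma_\ell)-1\big)=-4\cdot3^{\ell-3}\big(\Delta+O(\log T)\big),$$
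$$\max_{i,j}\big|T(A_{\ell+1})_{ij}-1\big|\le\exp(-3^{\ell-4}\Delta).$$
2. *Let $a>1/6$. With probability tending to one, all entries of all $A_\ell$ are at most $T^{-1+o(1)}$. Moreover, in probability,*
$$\sup_{\ell\ge1}\Big|\frac{\log(\operatorname{sr}(\Sigma_\ell)-1)}{\alpha_\ell\log T}+1\Big|\to0 .$$

Both statements are uniform in depth. For $\nu=1/d$ the exponent is $\alpha_\ell=3^\ell-2$. For $\nu=1$ the collapse is faster than any power of $T$ from the third layer on, and even its logarithm does not concentrate.

**Remark (Comparison with the Markov model).** The rate stated in [NNT24] is $O(T^{1-4\ell})$, including $O(T^{-3})$ for an actual first layer. The latter disagrees with $\alpha_1=1$. The proof there uses $s_1(X_\ell)\asymp T^\ell$, whereas the auxiliary theorem it invokes gives $T^{\ell/2}$. With that value, the argument yields $O(T^{1-2\ell})$. Theorem 3 shows that for $\nu=1$ this corrected exponent is that of key-query attention in exactly the first two layers.

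## 4 The additional outliers

### 4.1 Without skip connections

Write $\operatorname{sig}(t)=1/(1+e^{-t})$.

**Theorem 4 (Spectrum of the sink layer).** *Let $\lambda_j=\lambda_j(A_3)$.*

1. *Let $\nu=d^{-a}$ with $0\le a<1/6$, and fix $k$. With probability tending to one, $\lambda_1,\dots,\lambda_k$ are real and simple. The variables*
$$\frac{j\Lambda}{u_*}\log\frac{|\lambda_j|}{|\lambda_{j+1}|},\qquad 1\le j<k,$$
*converge jointly in law to independent standard exponentials.*
2. *Let $\nu=1$, and let $g_1,g_2$ be independent standard Gaussians. For every Lipschitz $f:\mathbb C\to\mathbb R$ with $f(0)=0$,*
$$\frac{u_*}{\Lambda}\,\mathbb Ef(\lambda_2)\to\int_0^\infty\mathbb Ef\big(\operatorname{sig}(t+\sqrt2v_*g_1)-\operatorname{sig}(t+\sqrt2v_*g_2)\big)\,dt .$$
*Moreover,*
$$\mathbb E|\lambda_2|\sim2\sqrt{\frac{\kappa\log T}{\pi T}},\qquad \mathbb E|\lambda_3|=O\Big(\frac{\log^3T}{T}\Big).$$

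Typically, then, the third layer has a cascade of gaps between very small eigenvalues. A second eigenvalue of order one arises from a near tie between two sinks, which has probability of order $\sqrt{\log T/T}$. Together with Proposition 1 and Theorem 3, this shows that $\sup_\ell|\lambda_2(A_\ell)|\to0$ in probability when $\nu=1$.

The convergence is slow. For $\beta=\gamma=\psi=\nu=1$ we have $\kappa\approx186$, and the asymptotic expression for $\mathbb E|\lambda_2|$ still exceeds $1$ at $T=1700$. This is consistent with the outliers seen in [NNT24] at $T=200$, though a limit theorem cannot describe that size quantitatively.

### 4.2 With skip connections

Sinks do not require a large value variance. Consider the residual network
$$X_\ell=X_{\ell-1}+A_\ell X_{\ell-1}W^V_\ell,\qquad\nu=1/d, \tag{2}$$
with $A_\ell$ as in (1). The skip connection preserves the differences between tokens, while the gap doubles $m$ at each layer. The relevant parameter is
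$$\theta_\ell=\beta\sqrt{\frac{2^{\ell-2}}{T\log T}} .$$
For $\theta>1$, define the infinite Markov matrix
$$(M_\theta)_{ij}=\frac{\tau_j^{-\theta}e^{\beta g_{ij}}}{\sum_k\tau_k^{-\theta}e^{\beta g_{ik}}},\qquad i,j\ge1,$$
where the $g_{ij}$ are i.i.d. standard Gaussians independent of $(\tau_j)$. It acts on the space $\ell^2$ with weights $\tau_j^{-\theta}$, and it describes how the sinks attend to one another.

**Theorem 5 (Emergence of additional outliers).** *In network (2), let $T\to\infty$ and choose $\ell=\ell(T)$ along a sequence for which $\theta_\ell\to\theta$.*

1. *If $\theta<1$, there is $c>0$ such that, with probability tending to one, every $n\le\ell$ satisfies $\max_{i,j}(A_n)_{ij}\le T^{-c}$ and $|\lambda_2(A_n)|\le T^{-c}$.*
2. *If $1<\theta<\sqrt2$, the eigenvalues of $A_\ell$, counted with algebraic multiplicity, converge in law as a point process on $\mathbb C\setminus\{0\}$ to those of $M_\theta$. Almost surely, $M_\theta$ is Hilbert–Schmidt and has infinitely many nonzero eigenvalues.*

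Since $\theta_{\ell+1}=\sqrt2\,\theta_\ell$, the second case describes the first layer beyond depth $\log_2(4T\log T/\beta^2)$, apart from the two boundary values of $\theta$. In the limit, the spectrum passes from one outlier to infinitely many in a single layer.

### 4.3 Removing the gap

**Proposition 6 (No gap, no sinks).** *In the update (2), replace $A_\ell$ by $A_\ell-\frac1T\mathbf 1\mathbf 1^\top$. For every $\epsilon>0$, with overwhelming probability, all $\ell\le T^{1/2-\epsilon}$ satisfy*
$$\max_{i,j}(A_\ell)_{ij}\le T^{-1+o(1)},\qquad|\lambda_2(A_\ell)|\le T^{-1/2+o(1)}.$$

The outliers of Theorem 5 are therefore caused by the first one. This suggests a reason for an empirical finding of [NNT24], namely that removing every outlier gains little over removing the largest.

## 5 Conclusion

In key-query attention, the spectral gap acts on later layers by giving all queries a common preference among the keys. Above a sharp threshold this preference produces sinks, which govern both the additional outliers and the rate of rank collapse. Our results concern one unmasked head without LayerNorm, at initialisation. We have not determined the collapse rate at $a=1/6$, nor the spectra of the residual network after its first layer with sinks.

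## A Appendix

- Section A.1 fixes conventions and decomposes the logits.
- Section A.2 proves the results of the main text.
- Section A.3 states and proves the five lemmas they use.

### A.1 Conventions and the logits

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-D})$ for every $D$. It holds *w.h.p.* if its probability tends to one. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le T^{o(1)}Z$ w.o.p., with a deterministic factor that is uniform in all indices. We write $Y\doteq Z$ if $Y/Z=1+O_\prec(T^{-1/2})$. The matrix $M^\circ$ is $M$ with its diagonal set to zero, and $M_{[k]}$ is its leading $k\times k$ block.

We use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $tL$ with probability at most $2e^{-t^2/2}$. We also use the following standard bounds. Put $\delta=T^{-1/2}\log T$, and let $W\in\mathbb R^{d\times n}$, $n\in\{d,d_{qk}\}$, have $\mathcal N(0,1/n)$ entries. For fixed vectors of the appropriate sizes, w.o.p.,
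$$\|W\|\le C,\qquad|W^\top x\cdot W^\top y-x\cdot y|\le\delta|x||y|,\qquad|x^\top Wy|\le\delta|x||y|. \tag{3}$$

For $X=\mathbf 1\mu^\top+R$, put $\Gamma=RR^\top$ and $\omega=\|\Gamma^\circ\|_F^2/(Tr^2)$. Call $X$ *$\varepsilon$-balanced* if, for all $i,j$,
$$|\Gamma_{ij}-rI_{ij}|\le\varepsilon r,\qquad|\mu\cdot\xi_i|\le\varepsilon\sqrt{mr}.$$
Call $X$ *regular* if this holds with $\varepsilon\prec T^{-1/2}$ and also $\|R\|^2\prec r$. A regular matrix has $\omega\prec1$.

**Decomposition of the logits.** Fix an $\varepsilon$-balanced input with $\delta\le\varepsilon\le T^{-c}$ and $v=O(1)$. Let $G=W^Q/\sqrt\beta$, and let $K$ have rows $k_j=\sqrt{\beta/d_{qk}}\,(W^K)^\top\xi_j$. Up to row constants, the logits are $x_i^\top Gk_j$. By (3), w.o.p.,
$$\|K\|\le C\|R\|,\qquad k_j\cdot k_{j'}=\beta^2r\,(I_{jj'}+O(\varepsilon)).$$
We condition on such a $W^K$. Let $\eta_i$ be the component of $\xi_i$ orthogonal to $\mu$. Then
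$$x_i^\top Gk_j=b_j+h_{ij}+\rho_{ij},\qquad b_j=\mu^\top Gk_j,\quad h_{ij}=\eta_i^\top Gk_j,\quad\rho_{ij}=\frac{\mu\cdot\xi_i}{m}\,b_j .$$
The centred Gaussian arrays $b$ and $h$ are **independent**, and
$$\operatorname{Cov}(b_j,b_{j'})=u^2(I_{jj'}+O(\varepsilon)),\qquad\operatorname{Cov}(h_{ij},h_{i'j'})=v^2(I_{ii'}I_{jj'}+O(\varepsilon)). \tag{4}$$
The term $\rho$ is determined by $b$. W.o.p., $|\rho_{ij}|\le\varepsilon v\log T$ and $|h_{ij}|\le v(\log T)^{3/4}$.

Put $\pi=\operatorname{softmax}(b)$, $N_{ij}=e^{h_{ij}+\rho_{ij}}$ and $F_{ij}=e^{h_{ij}-\operatorname{Var}(h_{ij})/2}-1$. Then $N_{ij}^{\pm1}\prec1$, so $A_{ij}\prec\pi_j$. More precisely,
$$A_{ij}=\frac{\pi_jN_{ij}}{\sum_k\pi_kN_{ik}}=\frac{\pi_j(1+F_{ij})}{1+(F\pi)_i}\big(1+O_\prec(\varepsilon v)\big). \tag{5}$$

Finally, $1$ is a simple eigenvalue of $A$, and left eigenvectors for all other eigenvalues annihilate $\mathbf 1$. Hence, with $\Pi=\operatorname{diag}(\pi)$,
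$$|\lambda_2(A)|\le\|PA\|,\qquad|\lambda_2(A)|\le\|\Pi^{1/2}(A-\mathbf 1\pi^\top)\Pi^{-1/2}\|. \tag{6}$$

### A.2 Proofs

**Proof of Proposition 1.** The input has $m=1/T$, $\Gamma=P$ and $\mu\cdot\xi_i=0$. It is regular, with $u^2,\omega=O(1/T)$ and $v\doteq\beta$. By Lemma 1, $X_1$ is regular with $m\doteq\chi$ and $r\doteq\chi\sigma^2$. By Lemma 2, $\omega(X_1)\doteq\omega_*$.

Apply Lemma 1 again, now with $u^2\doteq\beta^2\chi^2\sigma^2$ and $v^2\doteq\beta^2\chi^2\sigma^4$. It shows that $X_2$ is regular with the stated $(m,r)$. The bounds on $A_1$ and $A_2$ follow from Lemma 1 and (6). ∎

In the next three proofs we condition on $X_2$ and use Section A.1 for $A=A_3$, with $u\doteq u_*$ and $v\doteq v_*$. We relabel the tokens so that $b_1>b_2>\cdots$, and put $w_j=e^{b_j-b_1}$. Given $b$, the relabelled array $h$ still satisfies (4). The column means of the logits are the $b_j$ plus a common constant, so $\Delta=b_1-b_2$. Lemma 3 applies to $b/u$.

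**Proof of Theorem 2.** Suppose $\theta<\infty$. Then $\chi\to0$, so $\kappa\sim\beta^2\sigma^6(1+\omega_*)\chi^2$ and $u/\Lambda\to\theta$. Also $v\le T^{-1/2}$, so $A_{ij}=(1+o(1))\pi_j$ uniformly. Part 2 is now Lemma 3(b).

For fixed $b/u$, the weight $\pi_1$ increases with $u$. When $u/\Lambda\to\theta'\in(1,\infty)$, its limit is $1/\sum_j(\tau_1/\tau_j)^{\theta'}$. This tends to $0$ as $\theta'\downarrow1$, which proves part 1. It tends to $1$ as $\theta'\uparrow\infty$, which proves part 3 whenever $v_*\le T^{-1/4}$.

If $v_*>T^{-1/4}$, then $u\ge T^{1/4}$, and Lemma 3(a) gives $\Delta\ge T^{1/5}$ w.h.p. In that case $1-A_{i1}\prec Te^{-\Delta}$ for every $i$. ∎

**Two facts for $a<1/6$.** Here $u\asymp T^{1/2-3a}$ and $v\ge1/T$. For some $c>0$ and every fixed $k$, w.h.p.,
$$w_{n+1}/w_n\le e^{-T^c},\qquad|\det N_{[n]}|\ge T^{-3n}\qquad(1\le n\le k). \tag{7}$$

The first bound follows from Lemma 3(a). For the second, $\det N_{[n]}/\det N_{[n-1]}$ equals $N_{nn}$ minus a function of the other entries of the block. Given $b$ and those entries, $h_{nn}$ is Gaussian with variance at least $v^2/2$, by (4). If $N_{nn}\ge1/T$ and the ratio is at most $T^{-3}$ in modulus, then $h_{nn}$ lies in a prescribed interval of length $2T^{-2}$. This has probability $O(1/T)$.

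**Proof of Theorem 3.** *Regular layers.* Let $X$ be regular with $r\prec m$. Since $X^\top X=T\mu\mu^\top+R^\top R$, we have $s_1^2(X)\sim Tm$ and $s_{i+1}(R)\le s_{i+1}(X)\le s_i(R)$. Therefore
$$\frac{(Tr-\|R\|^2)^2}{T}\le\sum_{i\ge2}s_i^4(X)\le T\|R\|^4,$$
and
$$\operatorname{sr}(XX^\top)-1=T^{-1+o(1)}\,r^2/m^2,\qquad s_2^2(X)\ge r/2. \tag{8}$$

As long as Lemma 1 applies, a layer maps $(m,r)$ to $(T^{1-a+o(1)}m,\ T^{-a+o(1)}r^3)$. Thus
$$m_\ell=T^{\ell(1-a)-1+o(1)},\qquad r_\ell=T^{-a(3^\ell-1)/2+o(1)}.$$
Substituting in (8) gives the exponent $\alpha_\ell$. This proves the claim for $\ell=1,2$.

*Part 2.* The exponent of $m_\ell r_\ell$ is $\ell-1-a\big(\ell+(3^\ell-1)/2\big)$. For $\ell\ge2$ it is at most $(\ell-1)(1-6a)<0$. Also $Tm_\ell\doteq(\nu d)^\ell\ge1$. So Lemma 1 applies at every fixed depth.

For uniformity in depth, fix a large $\ell_0$. By (8), Lemma 5 applies to $X_{\ell_0}$ with $B=\ell_0$ and $4D=(a(3^{\ell_0}-1)+o(1))\log T$. It bounds all later attention entries by $2/T$. For all $\ell\ge\ell_0$, it also gives
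$$\log(\operatorname{sr}(\Sigma_\ell)-1)=-3^\ell\big(a+O(\ell_03^{-\ell_0})\big)\log T .$$
In the same range, $\alpha_\ell=3^\ell(a+O(\ell_03^{-\ell_0}))$. Letting $\ell_0\to\infty$ proves part 2.

*Part 1.* The law of $\Delta$ follows from Lemma 3(a). Let $x_i$ be the rows of $X_2$, and put $\vartheta_i=N_{i2}/N_{i1}$. By (5) and (7),
$$AX_2=\mathbf 1x_1^\top+Z,\qquad\|Z-e^{-\Delta}\vartheta(x_2-x_1)^\top\|\le e^{-\Delta}e^{-T^c/2}.$$
We have $|\vartheta|\prec\sqrt T$, and $|\vartheta_1-\vartheta_2|\ge T^{-7}$ by (7) with $n=2$. Regularity gives
$$|x_1|^2\sim m,\qquad|x_2-x_1|^2\sim2r,\qquad x_1\cdot(x_2-x_1)=o(\sqrt{mr}).$$

Apply Lemma 4 with $y=x_1$, and with $q$ along the component of $x_2-x_1$ orthogonal to $x_1$. It shows that $s_2(AX_2)$ and $\|PAX_2\|$ both equal $e^{-\Delta}T^{O(1)}$. W.h.p. the norms of $W_3^V$ and its inverse are at most $T^5$, as in the proof of Lemma 5, so the same holds for $X_3$. Lemma 5 now applies to $X_3$ with $B=O(1)$ and $D=\Delta+O(\log T)$, and gives both assertions. ∎

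**Proof of Theorem 4.** *Part 1.* Write $\det(I-zA)=\sum_n(-z)^ne_n$, where $e_n$ is the sum of the principal minors of size $n$. Since $A_{ij}\le Tw_j$,
$$|e_n|\le T^{2n}w_1\cdots w_n\qquad\text{for all }n.$$
For $1\le n\le k$, the minors other than $\det A_{[n]}$ contribute at most $T^{2n}w_1\cdots w_{n-1}w_{n+1}$. By (7), it follows that $|e_n|\ge T^{-4n}w_1\cdots w_n$.

Take $C=6k+3$. On every circle with $T^C/w_n\le|z|\le T^{-C}/w_{n+1}$, the $n$-th term of the polynomial exceeds the sum of the moduli of all the others. The constant term does so for $|z|\le T^{-C}$. By Rouché's theorem, the $n$-th smallest zero is the only zero in the annulus $T^{-C}\le w_n|z|\le T^C$. It is therefore simple and real, and
$$\log|\lambda_n|=b_n-b_1+O(\log T).$$
Lemma 3(a) completes the proof of part 1.

*Part 2.* By the density bound in Lemma 3(a),
$$\mathbb P(b_1-b_3\le20\log T)=O\big((\Lambda\log T/u)^2\big)=O(\log^3T/T).$$
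Outside this event, w.o.p. $\|A-A'\|\le T^{-17}$, where $A'$ is the attention matrix restricted to keys $1$ and $2$ and renormalised. Its eigenvalues are $1$, $0$ repeated $T-2$ times, and
$$\lambda=\operatorname{sig}(\Delta+D_1)-\operatorname{sig}(\Delta+D_2),\qquad D_i=\log(N_{i1}/N_{i2}).$$

Only two columns of $A'$ are nonzero. Block inversion gives $\|(z-A')^{-1}\|\le T^4$ whenever $z$ is at distance at least $1/T$ from $\{1,\lambda,0\}$. Along the segment from $A'$ to $A$, no eigenvalue can therefore leave the union of the three discs of radius $1/T$. Counting eigenvalues in each component gives $|\lambda_2-\lambda|\le6/T$ and $|\lambda_3|\le6/T$. This proves the bound on $\mathbb E|\lambda_3|$. It also lets us replace $\lambda_2$ by $\lambda$, at a cost $o(\Lambda/u)$.

For all $b$ in an event of overwhelming probability, $(D_1,D_2)$ is conditionally Gaussian with mean $o(1)$ and covariance $2v_*^2I+o(1)$, uniformly. Let $H(t)$ be the integrand in the theorem. Both $1-\operatorname{sig}(t)$ and $\operatorname{sig}'(t)$ are at most $e^{-t}$, so
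$$|H(t)|\le Ce^{-t},\qquad\mathbb E[f(\lambda)\mid b]=H(\Delta)+o(1)e^{-\Delta}.$$
By Lemma 3(a), up to an event of negligible probability, $\Delta$ has density $(\Lambda/u)\,p_T(\Lambda t/u)$. Here $p_T$ is uniformly bounded, and for each fixed $t>0$,
$$p_T(\Lambda t/u)\to\int_{\mathbb R}e^{-2y-e^{-y}}dy=1.$$
Dominated convergence gives the stated limit.

For $f=|\cdot|$, the function $H$ is even, and $\int_{\mathbb R}|\operatorname{sig}(t+x)-\operatorname{sig}(t+y)|\,dt=|x-y|$. Hence
$$\int_0^\infty H=\tfrac12\sqrt2\,v_*\,\mathbb E|g_1-g_2|=v_*\sqrt{2/\pi}.$$
Since $v_*/u_*=\sqrt{\kappa/T}$, the formula for $\mathbb E|\lambda_2|$ follows. ∎

**Proof of Theorem 5.** Consider one layer, with input $X$ and $Y=AX$. Each vector $x$ among $\mu,\xi_1,\dots,\xi_T$ becomes $x'=x+(W^V)^\top x^Y$, where $x^Y$ is the corresponding vector of $Y$. By (3), for any two of them, w.o.p.,
$$|x'\cdot y'-x\cdot y-x^Y\cdot y^Y|\le\delta\big(|x||y^Y|+|x^Y||y|+|x^Y||y^Y|\big). \tag{9}$$

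*Step 1: the layers with $2^n\le T$.* We claim that w.o.p. $X_n$ satisfies
$$\|R\|\le1+nT^{-1/3},\qquad|\Gamma_{ij}-P_{ij}|\le nT^{-2/3},$$
$$|\mu\cdot\xi_i|\le10n\delta\sqrt m,\qquad|\log(mT/2^n)|\le nT^{-1/3}.$$
These conditions imply regularity with a fixed polylogarithmic factor, so Lemma 1 applies uniformly in $n$. It gives $\|PY\|\prec T^{-1/2}$, $m(Y)\doteq m$ and $\mu^Y\cdot\xi_i^Y\prec\sqrt m/T$.

Thus $\|R\|$ changes by $O_\prec(T^{-1/2})$. By (9), $\Gamma_{ij}$ changes by $O_\prec(1/T)$, the product $\mu\cdot\xi_i$ changes by at most $10\delta\sqrt m$, and $m'\doteq2m$. This closes the induction. Lemma 1 and (6) also give the bounds of part 1 for these layers.

*Step 2: the remaining subcritical layers.* There are $O(\log\log T)$ of them. In part 1 they run up to $\ell$. In part 2 they run up to $\ell-1$, and $\theta_{\ell-1}\to\theta/\sqrt2<1$. Fix $\theta'<1$ strictly above the last of these limiting values, and put $c=(1-\theta')^2/4$.

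Let $\varepsilon_n$ be the least number $\ge T^{-1/3}$ for which $X_n$ satisfies $|\Gamma_{ij}-I_{ij}|\le\varepsilon_n$ and $|\mu\cdot\xi_i|\le\varepsilon_n\sqrt m$. At the end of Step 1, $\varepsilon_n=T^{-1/3}$ and $m\ge1/3$.

Suppose that $\varepsilon_n\le T^{-c/2}$ and $u\le\theta'\Lambda$. By Lemma 3(c) and (5), all entries of $\pi$ and $A$ are at most $T^{-c}$, except with polynomially small probability. Each row $a_i$ of $A$ then satisfies
$$|R^\top a_i|^2=a_i^\top\Gamma a_i\le T^{-c}+\varepsilon_n,\qquad|\mu\cdot R^\top a_i|\le\varepsilon_n\sqrt m .$$
The rows of $Y$ are $\mu+R^\top a_i$, so (9) gives
$$\varepsilon_{n+1}\le C(\varepsilon_n+T^{-c}),\qquad m'=2m\big(1+O(\varepsilon_n+T^{-c})\big).$$
By induction, w.h.p. $\varepsilon_n\le T^{-c}(\log T)^{O(1)}$ and $m\sim2^n/T$ throughout. In layer $n+1$ we thus have $u/\Lambda\sim\theta_{n+1}$ and $v\to\beta$. This justifies both suppositions.

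To bound $\lambda_2$, note that (5) gives
$$A_{ij}/\pi_j-1=F_{ij}+O_\prec\big(\varepsilon_n+|(F\pi)_i|\big).$$
The entries of $F$ have bounded moments. By (4) and the Gaussian moment generating function, a product of two or four distinct entries has mean $O(\varepsilon_n)$. Separating the terms with repeated indices, and taking expectations given $b$, we obtain
$$\mathbb E\sum_i\pi_i(F\pi)_i^2+\mathbb E\operatorname{tr}\big[(\Pi F\Pi F^\top)^2\big]\le C(\max_j\pi_j+\varepsilon_n).$$
The trace bounds $\|\Pi^{1/2}F\Pi^{1/2}\|^4$, and the first sum controls the squared Frobenius norm of the remaining error in (6). Markov's inequality and a union bound over the layers finish part 1.

*Step 3: the first supercritical layer.* Relabel the tokens by popularity, and put $w_j=e^{b_j-b_1}$. The matrix $A_\ell$ is similar to
$$S_{ij}=\frac{\sqrt{w_iw_j}\,N_{ij}}{\sum_kw_kN_{ik}},$$
which we extend by zeros to an operator on $\ell^2$.

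By Step 2 and Lemma 3(b), $w$ converges in law in $\ell^1$ to $((\tau_1/\tau_j)^\theta)_j$. By (4), every finite block of $N$ converges jointly with $w$ to the corresponding block of an independent array $(e^{\beta g_{ij}})$. Given $b$, on the event where $\rho$ is small,
$$\mathbb EN_{ik}\le C,\qquad\mathbb ES_{ij}^2\le w_iw_j\,\mathbb E(N_{ij}/N_{i1})^2\le Cw_iw_j .$$
The tails of each denominator, and of the Hilbert–Schmidt norm, are therefore uniformly small in probability. The same bounds hold for the limiting array.

It follows that $S$ converges in law, in Hilbert–Schmidt norm, to an operator unitarily equivalent to $M_\theta$. Norm convergence of compact operators implies convergence of their nonzero eigenvalues, with multiplicities.

*Step 4: infinitely many outliers.* Write $M=M_\theta$, fix $n$, and condition on all variables except $g_{11},\dots,g_{nn}$. The entries $t_i=M_{ii}$, $i\le n$, are then independent and have densities. Moreover,
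$$M=M^0+\operatorname{diag}(t_1,\dots,t_n,0,\dots)(I-M^0),$$
where $M^0$ is obtained by deleting these diagonal entries and renormalising the rows.

The Hankel determinant $\mathcal H=\det[\operatorname{tr}M^{i+j}]_{i,j=1}^n$ is a polynomial in $t$. Its part of degree $n(n+1)$ is the same determinant for the matrix $\operatorname{diag}(t)(I-M^0)_{[n]}$. In terms of the eigenvalues $z_i$ of that matrix, it equals
$$\prod_iz_i^2\prod_{i<j}(z_i-z_j)^2 .$$
The leading minors of $I-M^0$ are nonzero, by strict diagonal dominance. For $t_i=s^i$ with $s\downarrow0$, the Rouché argument of Theorem 4 gives $|z_i|\asymp s^i$. So $\mathcal H$ is a nonzero polynomial, and $\mathcal H\ne0$ almost surely.

By Lidskii's trace theorem, $\operatorname{tr}M^k=\sum_i\lambda_i(M)^k$ for $k\ge2$. If $M$ had fewer than $n$ nonzero eigenvalues, the Hankel matrix would be singular. Since $n$ is arbitrary, there are infinitely many. ∎

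**Proof of Proposition 6.** Now (9) holds with $Y=AX-\mathbf 1\mu^\top$. Suppose that $X$ is $\delta$-balanced, that $\|R\|\le2$, and that $r$ and $mT$ lie in $[1/2,2]$. Lemma 1 gives $|\mu^Y|\prec\sqrt{m/T}$ and $\|PY\|\prec T^{-1/2}$, uniformly over such $X$.

One layer therefore changes $\|R\|$ by $O_\prec(T^{-1/2})$. It changes each of $\Gamma_{ij}$, $\mu\cdot\xi_i/\sqrt m$ and $\log m$ by $O_\prec(1/T)$. Starting from $X_0$, the suppositions persist w.o.p. for $T^{1/2-\epsilon}$ layers. Lemma 1 and (6) give the conclusion. ∎

### A.3 Lemmas

**Lemma 1 (A diffuse layer).** *Let $X$ be regular, with $m,r\ge T^{-C}$, $u,v=O(1)$ and $r=O(mT)$. Let $A$ be its attention matrix and $Y=AX$. Then $A_{ij}\prec1/T$ and $\|PA\|\prec r/\sqrt T$. The matrix $Y$ is regular, with*
$$|\mu(Y)-\mu|\prec\sqrt{m/T},\qquad r(Y)\doteq\frac rT\big[e^{u^2}(e^{v^2}-1)+v^2\omega\big].$$
*Multiplication by $W^V$ preserves regularity, and multiplies $m$ and $r$ by factors $\doteq\nu d$. All implicit bounds depend only on those in the hypotheses.*

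*Proof.* The statement about $W^V$ follows from (3). For the rest, put $p_j=e^{b_j-\operatorname{Var}(b_j)/2}$. Whenever we use concentration, we first clip $b_j$ and $h_{ij}$ at $\pm(\log T)^{3/4}$. This changes nothing w.o.p., and it changes the expectations below by less than any power of $T$. After clipping, $G\mapsto p$ has Lipschitz constant $O_\prec(1)$, and $G\mapsto F$ has Lipschitz constant $O_\prec(r)$ in Frobenius norm.

*The attention matrix.* Concentration gives $\sum_jp_j\doteq T$ and $\sum_jp_j^2\doteq Te^{u^2}$, so $\pi_j\doteq p_j/T\prec1/T$. It also gives $x^\top Fy\prec r$ for fixed unit vectors. A union bound over two $1/4$-nets of the sphere gives $\|F\|\prec r\sqrt T$. Since $\pi$ is independent of $F$, we have $(F\pi)_i\prec r/\sqrt T$. Thus (5) becomes
$$A_{ij}=\pi_j(1+F_{ij})+O_\prec(rT^{-3/2}), \tag{10}$$
which proves both bounds on $A$.

*The mean.* Put $L=r^{3/2}/T$ and $y=\mu+R^\top\pi$, and let $z_i$ be the rows of $F\Pi R$. By (10), row $i$ of $Y$ is $y+z_i+O_\prec(L)$. Since $\|F\Pi R\|\prec L\sqrt T$,
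$$\mu(Y)=y+O_\prec(L),\qquad\xi_i(Y)=z_i+O_\prec(L),\qquad\|PY\|\prec L\sqrt T. \tag{11}$$
We have $R^\top\mathbf 1=0$ and $\pi_j-1/T\prec u/T$, so $|R^\top\pi|\prec u\sqrt{r/T}\prec\sqrt{m/T}$. Also $L=O(\sqrt{m/T})$. This proves the bound on $\mu(Y)$.

*The token norms.* Given $b$ and $K$,
$$\mathbb E|z_i|^2=\sum_{j,j'}\pi_j\pi_{j'}\Gamma_{jj'}\big(e^{|\eta_i|^2k_j\cdot k_{j'}}-1\big).$$
The diagonal terms sum to $\doteq(r/T)e^{u^2}(e^{v^2}-1)$.

Let $Q_{jj'}=\Gamma^\circ_{jj'}\,k_j\cdot k_{j'}$, so that $Q_{jj'}\prec r^2/T$ and $\|Q\|\prec r^2$. The off-diagonal terms sum to $rT^{-2}p^\top Qp+O_\prec(r^3T^{-3/2})$. For $j\ne j'$ we have $\mathbb Ep_jp_{j'}\doteq1$, so concentration gives
$$p^\top Qp=\mathbf 1^\top Q\mathbf 1+O_\prec(r^2\sqrt T).$$
The quantity $\mathbf 1^\top Q\mathbf 1=\operatorname{tr}(K^\top\Gamma^\circ K)$ is a Gaussian quadratic form in $W^K$. Its mean is $\beta^2Tr^2\omega$. By the Hanson–Wright inequality, its fluctuation is $O_\prec(\|R^\top\Gamma^\circ R\|_F/\sqrt{d_{qk}})=O_\prec(r^2)$. Altogether,
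$$\mathbb E|z_i|^2\doteq\frac rT\big[e^{u^2}(e^{v^2}-1)+v^2\omega\big],$$
and the right side is at least $\beta^2L^2T$.

*Regularity.* The vector $z_i$ is a centred function of the standard Gaussian vector $g_i=G^\top\eta_i/|\eta_i|$, with Lipschitz constant $O_\prec(L)$ after clipping. Hence $|z_i|^2\doteq\mathbb E|z_i|^2$, and $x\cdot z_i\prec L|x|$ for any $x$ independent of $g_i$, including $x=y$.

For $i\ne i'$, the correlation of $g_i$ and $g_{i'}$ is $O_\prec(T^{-1/2})$. So $g_{i'}$ is within $O_\prec(1)$ of a standard Gaussian vector independent of $g_i$. Substituting that vector gives $z_i\cdot z_{i'}\prec L|z_i|\prec L^2\sqrt T$. Together with (11) and $L\sqrt T=O(\sqrt m)$, these bounds prove regularity and the formula for $r(Y)$. ∎

The constant in the next lemma can also be read from the limit law in [HK26]. We need it with overwhelming probability.

**Lemma 2 (Correlations after one layer).** *In network (1), $\omega(X_1)\doteq\omega_*$.*

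*Proof.* Let $X$ be regular and let $W$ be as in (3). Then
$$\mathbb E(W^\top\xi_i\cdot W^\top\xi_j)^2=\Gamma_{ij}^2+(\Gamma_{ii}\Gamma_{jj}+\Gamma_{ij}^2)/n .$$
On the convex set $\{\|W\|\le C\}$, the function $\|(RWW^\top R^\top)^\circ\|_F$ is $O_\prec(r/\sqrt T)$-Lipschitz in the standardised entries of $W$. Concentration gives
$$\omega(XW)=\omega(X)+T/n+O_\prec(T^{-1/2}). \tag{12}$$
It remains to show that $\omega(A_1X_0)\doteq1+\psi\beta^4/\sigma^4$.

Let $\hat F_{ij}=\exp(x_i^\top Gk_j-|k_j|^2/2)-1$. In the first layer $b_j\prec T^{-1/2}$, and the column means of $F$ are $O_\prec(T^{-1/2})$. By (10), the entries of $TPA_1-\hat F$ are $O_\prec(T^{-1/2})$. Since $\|TPA_1\|\prec\sqrt T$,
$$\|T^2\,\Gamma(A_1X_0)-\hat F\hat F^\top\|_F\prec T .$$

Given $K$, the rows of $\hat F$ are i.i.d. and centred, with covariance $V_{jj'}=e^{k_j\cdot k_{j'}}-1$. Applying (12) to the keys gives $\|V\|_F^2\doteq T(\sigma^4+\psi\beta^4)$. Also,
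$$\mathbb E\|(\hat F\hat F^\top)^\circ\|_F^2=T(T-1)\|V\|_F^2 .$$
After clipping, $\|(\hat F\hat F^\top)^\circ\|_F$ is $O_\prec(T)$-Lipschitz in $G$. Its square is therefore $\doteq T^3(\sigma^4+\psi\beta^4)$. Since $r(A_1X_0)\doteq\sigma^2/T$, the claim follows. ∎

The next lemma gives the classical extreme-value and random energy limits [Ber64, Rue87] in a local form, which we need for near ties.

**Lemma 3 (The most popular keys).** *Let $\zeta\in\mathbb R^T$ be centred Gaussian with covariances $I_{jj'}+O(T^{-c})$, and let $\zeta_{(1)}>\zeta_{(2)}>\cdots$ be its order statistics. With $\varphi$ the standard normal density, define $c_T>0$ by $T\varphi(c_T)=\Lambda$, and put $y_j=\Lambda(\zeta_{(j)}-c_T)$.*

*(a) Fix $k$. Restricted to an event of overwhelming probability, $(y_1,\dots,y_k)$ has a density bounded by $C_k\exp(-\frac12\sum_j|y_j|)$. On $\{y_1>\dots>y_k\}$ it converges, uniformly on bounded sets, to $\exp(-\sum_jy_j-e^{-y_k})$. In particular, $(e^{-y_j})_j$ converges to $(\tau_j)_j$, and the variables $j(y_j-y_{j+1})$ converge to independent standard exponentials, in finite-dimensional distributions.*

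*(b) If $u/\Lambda\to\theta\in(1,\infty)$, then $(e^{u(\zeta_{(j)}-c_T)})_j$ converges in law in $\ell^1$ to $(\tau_j^{-\theta})_j$.*

*(c) If $0\le u\le\theta\Lambda$ with $0<\theta<1$, then $\max_j\operatorname{softmax}(u\zeta)_j\le T^{-(1-\theta)^2/2}$, except with polynomially small probability.*

*Proof.* (a) The density of the top $k$ values at $x_1>\dots>x_k$ is a sum over ordered $k$-tuples of distinct indices. Each term is the density of that tuple, multiplied by the conditional probability $q$ that all other coordinates lie below $x_k$. For $x\in[0,\log T]^k$, the first factor is $(1+o(1))\prod_j\varphi(x_j)$, uniformly. The other coordinates have conditional means $O(T^{-c}\log T)$ and conditional covariances $I_{jj'}+O(T^{-c})$.

Slepian's inequality [Sle62] states that, for jointly Gaussian standard variables, $\mathbb P(\max\le t)$ is nondecreasing in each correlation. Standardise the other coordinates, and let $\varrho=CT^{-c}$ bound their correlations in modulus. For an upper bound on $q$, compare with constant correlation $\varrho$. For a lower bound, add a common independent $\mathcal N(0,\varrho)$ variable, which makes all correlations nonnegative. In both comparisons the common part is $o(T^{-c/3})$ w.o.p. With $\Phi$ the normal distribution function, we get for every $D$
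$$\Phi(x_k-T^{-c/3})^{T-k}-O(T^{-D})\le q\le\Phi(x_k+T^{-c/3})^{T-k}+O(T^{-D}).$$
The same upper comparison, applied to $k$ disjoint blocks of indices, shows that $\zeta_{(k)}\ge0$ w.o.p. Also $\zeta_{(1)}\le\log T$ w.o.p. We restrict to these two events.

For $x=c_T+y/\Lambda$,
$$T\varphi(x)/\Lambda=\exp\big(-yc_T/\Lambda-y^2/(2\Lambda^2)\big),\qquad c_T\le\Lambda,\quad c_T/\Lambda\to1. \tag{13}$$
With $1-\Phi(x)\sim\varphi(x)/x$, this gives the limiting density.

For $y\ge0$, the expression (13) is at most $e^{-y/2}$. For $0\le x\le c_T$, it lies between $e^{|y|/3}$ and $e^{|y|}$, and $|y|\le2\log T$. Since $1-\Phi(x)\ge\varphi(x)/(1+x)$, for $y_k<0$ we obtain
$$q\le\exp(-c'e^{|y_k|/3})+O(T^{-4k})\le C_ke^{-2k|y_k|}.$$
This proves the density bound.

(b) Put $\theta_T=u/\Lambda$. The terms are $e^{\theta_Ty_j}$, so (a) gives convergence of any finite number of them. By (13), the expected sum of those with $y_j\le-s$ is at most
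$$C\int_{-\infty}^{-s}e^{(\theta_T-1)y}\,dy+Te^{-uc_T}.$$
The second term accounts for negative coordinates and is $o(1)$. The first is uniformly small for large $s$. This gives convergence in $\ell^1$.

(c) By monotonicity we may take $u=\theta\Lambda$. Put $s=(1-\theta)^2/8$. A union bound gives $\zeta_{(1)}\le(1+s)\Lambda$, except with probability $O(T^{-s})$.

The number of coordinates in $[\theta\Lambda,\Lambda]$ has mean $T^{1-\theta^2+o(1)}$. On this interval the two-point densities factorise up to $1+O(T^{-c}\log T)$. By Chebyshev's inequality, the number is at least half its mean, except with polynomially small probability. The largest weight is then at most
$$T^{2\theta(1+s)-(1+\theta^2)+o(1)}\le T^{-(1-\theta)^2/2}.\qquad∎$$

**Lemma 4 (The second singular value).** *Let $Y=\mathbf 1y^\top+Z$ with $y\ne0$ and $\|Z\|\le|y|/2$, and let $q\perp y$ be a unit vector. Then*
$$\tfrac14|PZq|-\frac{\|Z\|\,\|PZ\|}{|y|}\le s_2(Y)\le\|PZ\| .$$

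*Proof.* The upper bound holds because $Y-PZ$ has rank one. For the lower bound, assume $PZq\ne0$. Compress $Y$ to the left vectors $\mathbf 1/\sqrt T,\ PZq/|PZq|$ and the right vectors $y/|y|,\ q$. The determinant of the compression is at least $\frac12\sqrt T|y||PZq|-\|Z\|\|PZ\|$. It is at most $s_1(Y)s_2(Y)\le2\sqrt T|y|\,s_2(Y)$. ∎

**Lemma 5 (Collapsed inputs).** *There is a constant $C_0$ with the following property. Let $B\ge1$, and let $X=\mathbf 1\mu^\top+R$ satisfy*
$$T^{-B}\le|\mu|\le T^B,\qquad s_2(X)\ge T^{-B}\|R\|,\qquad\|R\|=e^{-D},\qquad D\ge C_0B\log T .$$
*Let $X^{(n)}$ be its image under $n$ independent layers of (1), and let $\Sigma^{(n)}$ be the Gram matrix of $X^{(n)}$. With probability $1-O(1/T)$, for all $n\ge0$,*
$$\big|3^{-n}\log(\operatorname{sr}(\Sigma^{(n)})-1)+4D\big|\le C_0B\log T,$$
*and the attention matrix computed from $X^{(n)}$ satisfies $|TA_{ij}-1|\le\exp(-3^nD/2)$.*

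*Proof.* Consider the layer acting on $X^{(n)}$, and drop the index. Put
$$t=(T(n+2))^5,\qquad M=W^Q(W^K)^\top/\sqrt{d_{qk}},\qquad\epsilon=\|R\|,\qquad s=s_2(X)\le\epsilon .$$
Let $p$ be a top right singular vector of $R$. By the min-max principle, there is a unit vector $q\perp\mu$ with $|Rq|=|Xq|\ge s$. Let $p'$ be the unit vector along $R^\top Rq$, and note that $|R^\top Rq|\ge s^2$.

Given the earlier layers, except with probability $O(T/t)$,
$$\|M\|,\ \|W^V\|,\ \|(W^V)^{-1}\|\le t,\qquad|p^\top Mp'|\ge1/t .$$
The first two bounds follow from Markov's inequality. The third follows from $\mathbb P(s_d(G)\le x/\sqrt d)\le Cx$ for a standard Gaussian $d\times d$ matrix [Ede88]. The last holds because $p^\top Mp'$ has a bounded density. The failure probabilities sum over $n$ to $O(1/T)$.

*One step.* Suppose that
$$t^6\epsilon\,(|\mu|+1/|\mu|)\le(s/\epsilon)^2. \tag{14}$$
For $x$ in the convex hull of the tokens, all logits $x^\top M\xi_j$ are at most $\eta=2t\epsilon|\mu|$ in modulus. Their softmax weights $a_j(x)$ thus equal $(1+O(\eta))/T$.

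The map $x\mapsto\sum_ja_j(x)\xi_j$ has derivative $V(x)M^\top$, where $V(x)$ is the covariance of the $\xi_j$ under these weights. We have $\|V(x)-R^\top R/T\|\le C\eta\epsilon^2$. Integrating from $\mu$ to each token and using (14),
$$\big\|PAX-\tfrac1TRMR^\top R\big\|\le\eta t^2\epsilon^3\le2t^{-3}\epsilon s^2 .$$
In particular $\|PAX\|\le t\epsilon^3$. Moreover,
$$|RMR^\top Rq|\ge\epsilon s^2|p^\top Mp'|\ge\epsilon s^2/t .$$
Lemma 4, with $y=\mu$, $Z=AR$ and $\|Z\|\le\sqrt T\epsilon$, now gives $s_2(AX)\ge\epsilon s^2/t^2$. After multiplication by $W^V$,
$$\epsilon'\le t^2\epsilon^3,\qquad s'\ge t^{-3}\epsilon s^2,\qquad\big|\log|\mu'|-\log|\mu|\big|\le2\log t .$$

*Iteration.* These inequalities imply $s'\ge t^{-3}s^3$ and $s'/\epsilon'\ge t^{-5}(s/\epsilon)^2$. As long as (14) has held at all earlier steps,
$$3^n(-D-CB\log T)\le\log s\le\log\epsilon\le3^n(-D+C\log T),$$
$$|\log(s/\epsilon)|+\big|\log|\mu|\big|\le2^nCB\log T .$$
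For $C_0$ large, these bounds imply (14) at step $n$. They therefore hold for all $n$.

The bound on $A$ follows from the size of $\eta$. Finally, $s_1(X)\asymp\sqrt T|\mu|$, and $\operatorname{sr}(\Sigma^{(n)})-1$ lies between $(s/s_1)^4$ and $T(s/s_1)^4$. This gives the stable rank estimate. ∎
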